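# Gradient Descent Is Not Globally Convergent for Multi-Layer ResNets in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinitely deep and wide ResNets with homogeneous activation functions, gradient flow is known to reach zero loss provided that it converges. We show that this proviso cannot be removed, whatever the activation function and the initialization. In every dimension $d\ge2$, every data set with two different labels has a rotated copy on which the loss stays bounded away from zero, although its infimum is zero. On suitable well-separated data, training never improves on the zero predictor. The obstruction is topological and affects every training rule that depends continuously on the data. It persists when input and output layers with $n$ parameters are trained as well: $2n+2$ data points suffice whenever the hidden dimension is at most $d$, and this threshold on the dimension is sharp. Nor can the proviso be removed for generic data. In both homogeneity classes we give universal activation functions for which training fails on open sets of data, even after zero padding. For finite ReLU networks of depth $L$ with a trainable decay term, stochastic gradient descent can need time $\exp(c\sqrt L)$, however large the width.

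**Keywords:** ResNet, Mean-Field, Gradient Flow, Overparameterization, Topological Obstruction.

## 1. Introduction

A ResNet with $L$ layers of $M$ neurons maps $x\in\mathbb R^d$ to $g(z_L)$, where

$$z_0=x,\qquad z_{l+1}=z_l+\frac1{ML}\sum_{m=1}^Mf(z_l,\theta_{l,m}).\tag{1}$$

As $M,L\to\infty$, the weights at depth $t\in[0,1]$ are described by a probability measure $\rho(\cdot,t)$. For a data distribution $\zeta$, the network and its loss become

$$\frac{dz}{dt}=\int f(z,\theta)\,\rho(d\theta,t),\qquad E=\mathbb E_\zeta\Big[\tfrac12\big(g(z(1))-y\big)^2\Big],\tag{2}$$

and gradient descent becomes an evolution in the training time $s$:

$$\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E}{\delta\rho}\Big).\tag{3}$$

Ding, Chen, Li and Wright (2021b) studied (3) for universal activation functions $f$ that are 2-homogeneous or partially 1-homogeneous. Under separation and regularity conditions, they proved that *if* the solution converges, its limit has zero loss. To explain trainability, one would like to prove $E\to0$ with no hypothesis on the trajectory. We show that this statement is false.

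- **It fails for every activation function and every initialization.** For each even $N$ there are $N$ well-separated inputs with labels $\pm1$ on which $E\ge\frac12$ forever (Theorem 4). Moreover, every data set with nonconstant labels has a rotated copy on which training fails (Theorem 5).
- **Training more layers does not repair it.** Add an input layer into $\mathbb R^D$ and an output layer, with $n$ parameters between them. If $D\le d$, training fails on $2n+2$ points (Theorem 4), and so does any rule that is continuous in the data (Proposition 6). For $D\ge d+1$, a successful continuous rule exists (Proposition 3).
- **It can fail on open sets.** In each homogeneity class there is an $f$, satisfying the assumptions of Ding et al., for which the trained network tends to a constant on an open set of data. Zero padding does not prevent this (Theorem 8).
- **Finite networks are affected.** Worst-case training time cannot be bounded independently of the depth (Corollary 7). For ReLU networks with a decay term it can be at least $\exp(c\sqrt L)$ (Theorem 10).

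These are failures of optimization: for universal $f$ and $d\ge2$, the infimum of (2) is zero on every finite data set with distinct inputs.

The basic idea is visible with two points. Take $g(z)=z_1$ and give the inputs $\pm\xi$ the labels $\pm1$, where $\xi\in\mathbb S^{d-1}$. Trajectories of (2) never meet. Hence the direction from one final state to the other, as a function of $\xi$, has degree one, provided the trained weights vary continuously with $\xi$. For some $\xi$ it therefore points the wrong way.

We do not prove that the bad data of Theorems 4 and 5 have positive measure, and Theorems 8 and 10 use a specially chosen term in $f$. For the plain block $u\,\sigma(w\cdot z+b)$, convergence for almost all data, and convergence when $D>d$, are not settled here.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 extracts the one property of training that the obstruction uses. Sections 5 and 6 contain the main results. Technical proofs are in the appendices.

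## 2. Related Work and Perspectives

Three lines of work bear on our question.

The first concerns convergence. Chizat and Bach (2018) proved that convergent mean-field flows of shallow networks reach global minimizers, and Petit et al. (2026) extended this to further activations. Lu et al. (2020) and Ding et al. (2021a,b) obtained conditional results for ResNets. Convergence to zero loss is known when the initial loss is small relative to the conditioning of the network (Barboni et al., 2025; Marion et al., 2023). For regularized losses, Isobe (2023) proved convergence to a critical point, and Daudin and Delarue (2025) proved generic local Polyak–Łojasiewicz inequalities. For linear ResNets, the global result of Zhang and Peyré (2026) assumes a bound along the trajectory. Chizat (2025) and Chaintron et al. (2026) showed that (2) also describes ResNets of practical shapes. With tied embeddings, the limit in the latter paper has $D=d$.

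The second concerns negative results. Bartlett et al. (2018) showed that linear ResNets started at the identity fail on symmetric targets with a negative eigenvalue. Shamir (2019) proved training times exponential in the depth for one-dimensional linear networks. These are the closest predecessors of our results. Theorem 4 needs neither linearity nor symmetry, and Theorem 10 makes Shamir's mechanism stable in every dimension. Nurisso et al. (2024) and Boursier and Flammarion (2025) found other obstructions for shallow ReLU networks. Dupont et al. (2019) and Kuehn and Kuntz (2024) used the invertibility of (2) to exhibit functions that it cannot *represent*. That restriction disappears for finite data when $d\ge2$ (Li et al., 2023).

The third is the topology of algorithms. Smale (1987) and Farber (2003) used cup products to show that certain solvable problems have no continuous solver. DeVore et al. (1989) used Borsuk's theorem to limit continuous parameter selection. Proposition 6 applies these ideas to training. Its covering step is a Lusternik–Schnirelmann argument of the kind used by Gromov (2010) to find large fibers of maps.

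## 3. Assumptions and Notations

We allow an input layer $\iota_\vartheta:\mathbb R^d\to\mathbb R^D$ and an output layer $g_\vartheta:\mathbb R^D\to\mathbb R$, with parameters $\vartheta\in\mathbb R^n$. The state solves (2) from $z(0)=\iota_\vartheta(x)$, and the prediction is $F=g_\vartheta(z(1))$. The *basic model*, studied by Ding et al., has $n=0$, $D=d$ and $\iota(x)=x$. Throughout, $d\ge2$, the initialization does not depend on the data, and $\langle\theta\rangle=1+|\theta|$. A finite data set is identified with its empirical measure.

**Assumption 1 (Activation and initialization).** The map $f:\mathbb R^D\times\mathbb R^k\to\mathbb R^D$ has locally Lipschitz first derivatives, and $|f|\le C\langle\theta\rangle^2(1+|z|)$. For each $r$, almost everywhere on $\{|z|\le r\}$,

$$|\partial_\theta f|+|\partial_\theta^2f|\le C_r\langle\theta\rangle,\qquad|\partial_zf|\le C_r\langle\theta\rangle^2,\qquad|\partial_z\partial_\theta f|+|\partial_z^2f|\le C_r\langle\theta\rangle^3.$$

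The initial measure at depth $t$ is the law of a measurable process $\theta^0(t)$ with $\sup_t\mathbb Ee^{\lambda|\theta^0(t)|}<\infty$ for all $\lambda$.

This covers $u\,\sigma(w\cdot z+b)$ with bounded $\sigma',\sigma''$ and Gaussian weights, and the 2-homogeneous setting of Ding et al. (2021b). In their partially 1-homogeneous setting, $f$ and its derivatives are controlled by the amplitude $\theta_{[1]}$ alone, which has bounded initial support. Our proofs apply there with $1+|\theta_{[1]}|$ in place of $\langle\theta\rangle$.

**Assumption 2 (Outer layers).** The maps $(\vartheta,x)\mapsto\iota_\vartheta(x)$ and $(\vartheta,z)\mapsto g_\vartheta(z)$ have locally Lipschitz first derivatives. Each $g_\vartheta$ is constant or satisfies $\inf|\nabla g_\vartheta|>0$.

For example, the input layer may be any smooth finite network and the output layer may be affine.

**Assumption 3 (Universal kernel).** The fields $\int f(\cdot,\theta)\rho(d\theta)$, with $\rho$ a probability measure of finite second moment, are dense among continuous vector fields on every closed ball.

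Our lower bounds do not use Assumption 3. It certifies that a small loss is attainable.

The adjoint state is defined by

$$\frac{dp}{dt}=-\Big(\int\partial_zf(z,\theta)\,\rho(d\theta,t)\Big)^{\!\top}p,\qquad p(1)=(F-y)\nabla g_\vartheta(z(1)).$$

In particle form, with $\rho(\cdot,t,s)$ the law of $\theta(t,s)$, the gradient flow is

$$\partial_s\theta=-\mathbb E_\zeta\big[\partial_\theta f(z(t),\theta)^\top p(t)\big],\qquad\partial_s\vartheta=-\nabla_\vartheta E.\tag{4}$$

We write $E(s)$ for its loss. An expectation without a subscript is over the neurons.

## 4. From Gradient Flow to Continuous Families of Networks

Let $X$ be a compact metric space. For $\xi\in X$, let $\mathcal D_\xi=\{(x_i(\xi),y_i)\}_{i\le N}$ be a data set whose inputs depend continuously on $\xi$.

**Definition 1.** A *continuous family of ResNets* consists of continuous maps $\xi\mapsto\vartheta(\xi)\in\mathbb R^n$ and $(t,\xi)\mapsto z_i(t;\xi)\in\mathbb R^D$ with two properties:

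1. $z_i(0;\xi)=\iota_{\vartheta(\xi)}(x_i(\xi))$;
2. each difference $z_i(t;\xi)-z_j(t;\xi)$ vanishes for all $t$ or for no $t$.

Its predictions are $F_i(\xi)=g_{\vartheta(\xi)}(z_i(1;\xi))$.

**Proposition 2.** *Under Assumptions 1 and 2, the flow (4) has a unique global solution for compactly supported data, and $E(s)$ is nonincreasing. For each fixed $s$, the networks trained on the sets $\mathcal D_\xi$ form a continuous family.*

The next result shows that the data can be fitted, and that one extra dimension allows this to be done continuously. Part (a) is a standard controllability fact (compare Li et al., 2023).

**Proposition 3.** *Let Assumptions 1–3 hold.*

*(a) Let $D\ge2$. If, for some $\vartheta$, the map $\iota_\vartheta$ separates the inputs of a finite data set and $g_\vartheta$ is nonconstant, then $\inf E=0$.*

*(b) Let $D\ge d+1$, $\iota(x)=(x,0)$ and $g(z)=z_D$. If each $\mathcal D_\xi$ has distinct inputs, then for every $\epsilon>0$ some continuous family of networks (2) has loss at most $\epsilon$ on every $\mathcal D_\xi$.*

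Both propositions are proved in Appendix A.

## 5. Failure for Every Activation Function

### 5.1 The mean-field flow

Take a data set of size $N$ containing $K$ disjoint pairs $(x_j^\pm,y_j^\pm)$ with $x_j^+\ne x_j^-$ and $y_j^+-y_j^-\ge\Delta>0$. Let $K$ be a positive multiple of $n+1$. Write $o_j$ for the midpoint of pair $j$ and $2\varrho_j$ for its length. For $\xi\in X=(\mathbb S^{d-1})^K$, define $\mathcal D_\xi$ by turning each pair about its midpoint:

$$x_j^\pm(\xi)=o_j\pm\varrho_j\xi_j.\tag{5}$$

The labels and the other inputs are unchanged. Put

$$E_*=\frac{K\Delta^2}{4N(n+1)}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $D\le d$. There is a $\xi\in X$ such that the gradient flow on $\mathcal D_\xi$ satisfies*

$$E(s)\ge E_*\qquad\text{for all }s\ge0.$$

For instance, take $N=2K$, labels $\pm1$, radii $1$, and midpoints at least $4$ apart. The inputs of every $\mathcal D_\xi$ are then at least $2$ apart, and $E_*=1/(2n+2)$ however large $N$ is. In the basic model $E_*=\frac12$, the loss of the zero predictor. Thus the number of points that training is guaranteed to fit is bounded by the number of parameters *outside* the residual blocks, up to a factor of two.

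**Theorem 5.** *Consider the basic model under Assumptions 1 and 2, and any data set of size $N$ with distinct inputs. There is a $Q\in SO(d)$ such that the gradient flow on $\{(Qx_i,y_i)\}$ satisfies*

$$E(s)\ge\frac{(\max_iy_i-\min_iy_i)^2}{4N}\qquad\text{for all }s\ge0.$$

Both theorems rest on the following proposition, proved in Appendix B.

**Proposition 6.** *Let Assumption 2 hold.*

*(a) If $D\le d$, then every continuous family over the data sets (5) has a $\xi$ at which $F_j^+\le F_j^-$ for at least $K/(n+1)$ pairs.*

*(b) In the basic model, for every continuous family over the rotated copies of a data set and any two inputs $x_i\ne x_j$, there is a $Q$ with $F_i(Q)\le F_j(Q)$.*

*Proof of Theorems 4 and 5.* If $F^+\le F^-$ and $y^+-y^-\ge\Delta$, then

$$\tfrac12(F^+-y^+)^2+\tfrac12(F^--y^-)^2\ge\tfrac14(y^+-y^-+F^--F^+)^2\ge\tfrac14\Delta^2.$$

By Propositions 2 and 6(a), the set $\{\xi:E_\xi(s)\ge E_*\}$ is nonempty and compact for each $s$. These sets decrease in $s$, so they have a common point. This proves Theorem 4. For Theorem 5, argue in the same way on $SO(d)$, using part (b) for a largest and a smallest label. ∎

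**Remark.** Proposition 6 does not mention gradients. It applies to any algorithm whose output is a continuous family, whether it uses momentum, adaptive steps or regularization. Monotonicity of the loss served only to find one data set that fails at all times. By Proposition 3(b), the condition $D\le d$ in Proposition 6(a) cannot be relaxed.

There is no conflict with the theorems of Ding et al. (2021b). On these data, their hypothesis that the flow converges to a regular limit is false.

### 5.2 Finite networks

Equip (1) with the outer layers, and train its loss $\mathcal E$ by $\partial_s\theta_{l,m}=-ML\nabla_{\theta_{l,m}}\mathcal E$ and $\partial_s\vartheta=-\nabla_\vartheta\mathcal E$.

**Corollary 7.** *In the setting of Theorem 4, for all $B,S>0$ there is an $L_0$ with the following property. Let $L\ge L_0$, let $M$ be arbitrary, and let the initialization satisfy $|\vartheta|\le B$ and $\max_l\frac1M\sum_m|\theta_{l,m}|^2\le B$. Then, on some $\mathcal D_\xi$, we have $\mathcal E(s)\ge E_*$ for all $s\le S$.*

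*Proof.* Step 1 of Appendix A holds with sums in place of integrals, with constants independent of $M$, $L$ and $\xi$. Thus at time $S$ all states lie in a fixed ball, and on this ball each residual branch is $C/L$-Lipschitz. For $L>C$, the piecewise linear interpolants of distinct trajectories never meet. They depend continuously on $\xi$ by ODE theory. Apply Proposition 6(a) at time $S$ and use the monotonicity of $\mathcal E$. ∎

## 6. Failure on Open Sets of Data

One might hope that homogeneity and universality at least give convergence for generic data, or after zero padding. They do not. In this section we use the basic model with $g(z)=z_1$.

### 6.1 Homogeneous activation functions

Fix $c\in[-1,1]$ and let $\psi(z)=(c-z_1)e_1+e_2$. With $\theta=(a,b,w)$ and $a,b\in\mathbb R$, consider the following two models. Scalar functions act componentwise, and the initial law is the same at every depth.

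**(i) 2-homogeneous.** For $w=(U,\beta,\widetilde U,\widetilde\beta)$, let

$$f=ab\,\psi(z)+\epsilon\varphi(z,w),\qquad\varphi=\big[(Uz+\beta)_+^2-(\widetilde Uz+\widetilde\beta)_+^2\big]e^{-|z|^2}.$$

Initially $\theta$ is uniform on the sphere of radius $\sqrt k$, or standard Gaussian.

**(ii) Partially 1-homogeneous.** For $w=(u,u')\in\mathbb R^{2d}$, let

$$f=a\big[\tanh(b)\psi(z)+\epsilon\varphi(z,w)\big],\qquad\varphi=\tanh(u)\,e^{\tanh(u')\cdot z-|z|^2}.$$

Initially $a$ is uniform on $[-1,1]$, and $(b,w)$ is an independent standard Gaussian.

In (i), $\varphi$ is the universal example of Ding et al. (2021b). In (ii), the closed span of the fields $\varphi(\cdot,w)$ contains every polynomial field times $e^{-|z|^2}$, as one sees by differentiating in $\tanh(u')$ at zero. Taking $b=0$ shows that both models are universal for every $\epsilon>0$. They satisfy Assumption 1 and the growth and smoothness assumptions of Ding et al. The spherical law in (i) and the law in (ii) also satisfy their support and separation conditions.

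**Theorem 8.** *For $d\ge2$ and $\gamma\in(0,1]$ there is an $\epsilon_0>0$ such that the following holds in both models whenever $0<\epsilon\le\epsilon_0$. Let $\zeta$ be any distribution on $\{|x|\le1,\ |y|\le1\}$ with*

$$\mathbb E_\zeta[(x_1-c)(y-c)]\le-\gamma.\tag{6}$$

*Then the prediction tends to $c$, uniformly on the data, and $E(s)$ decreases to $\frac12\mathbb E_\zeta(y-c)^2>0$. The second moment of the weights tends to infinity at every depth.*

For $c=0$, every problem with $|\mathbb E_\zeta[x_1y]|\ge\gamma$ fails for one of the two choices of sign of the labels. For $c=\frac14$ and $\gamma=\frac1{16}$, condition (6) holds whenever $x_1=0$ and $\mathbb E_\zeta y\ge\frac12$. This includes *every* balanced problem with labels in $\{0,1\}$ and inputs in the unit ball that are zero-padded in the output coordinate.

Following $\psi$ lowers the loss, but it also damps the gradient and carries the data away from the region where $\varphi$ acts. The next lemma, proved in Appendix C, quantifies this.

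**Lemma 9.** *Let the data be as in Theorem 8. Suppose the field in (2) is $\alpha(t)\psi(z)+v(t,z)$, where $\alpha\ge0$ and $|v|+|\partial_zv|\le\nu(t)e^{-4-2|z|}$. Put*

$$A(t)=\int_0^t\alpha,\qquad\Phi=e^{-A(1)},\qquad\delta=\int_0^1\nu e^{-A}\,dt,\qquad G(t)=-\mathbb E_\zeta[p(t)\cdot\psi(z(t))].$$

*If $\delta\le\gamma/80$, then for all data points and all $t$,*

$$|F-c|\le3\Phi,\qquad|p(t)|\,e^{-4-2|z(t)|}\le10\Phi,\qquad\tfrac\gamma2\Phi\le G(t)\le11\Phi.$$

*Proof of Theorem 8.* After moving a constant depending on $d$ from $\varphi$ into $\epsilon$, we may assume that $|\varphi|+|\partial_z\varphi|$ is at most $|w|^2e^{-4-2|z|}$ in (i) and at most $e^{-4-2|z|}$ in (ii). The field then has the form in Lemma 9, with

$$\text{(i)}\quad\alpha=\mathbb E[ab],\quad\nu=\epsilon\,\mathbb E|w|^2;\qquad\qquad\text{(ii)}\quad\alpha=\mathbb E[a\tanh b],\quad\nu=\epsilon\,\mathbb E|a|.$$

Initially $\alpha=0$, and $\delta<\gamma/80$ for small $\epsilon$. Consider the largest interval of training times, starting at $0$, on which $\alpha\ge0$ and $\delta\le\gamma/80$. On it,

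$$\delta\le\frac{\sup_t\nu}{\max\{1,\inf_t\alpha\}}.\tag{7}$$

Set $\tau(s)=\int_0^s\Phi\,ds'$ and $H(w)=\mathbb E_\zeta[p\cdot\varphi(z,w)]$.

*Model (i).* We have $\partial_s(a\pm b)=\pm G\,(a\pm b)$, and initially $\mathbb E(a\pm b)^2=2$. Hence $\alpha=\sinh(2\int_0^sG\,ds')$, so

$$\sinh(\gamma\tau)\le\alpha\le\sinh(22\tau).$$

By homogeneity, $\partial_s|w|^2=-4\epsilon H\le40\epsilon\Phi|w|^2$, and thus $\nu\le\epsilon ke^{40\epsilon\tau}$. Since $\max\{1,\sinh\lambda\}\ge e^\lambda/3$ for $\lambda\ge0$, inequality (7) gives $\delta\le3\epsilon k$ when $40\epsilon\le\gamma$.

*Model (ii).* Now $|H|\le10\Phi$, and

$$\partial_sa=G\tanh b-\epsilon H,\qquad\partial_sb=Ga\operatorname{sech}^2b.$$

Take $\epsilon\le\gamma/1000$. On $\{a\ge0,\ b\ge1\}$ we have $\partial_sa>0$ and $\partial_sb\ge0$, so this set is invariant. Its initial mass exceeds $0.079$, which gives $\mathbb E\tanh^2b\ge1/25$. Therefore

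$$\partial_s\alpha=G\,\mathbb E[\tanh^2b+a^2\operatorname{sech}^4b]-\epsilon\,\mathbb E[H\tanh b]\ge\frac{\gamma\Phi}{100}.$$

Also $|\partial_sa|\le12\Phi$. Hence $\gamma\tau/100\le\alpha\le1+12\tau$ and $\nu\le\epsilon(1+12\tau)$. By (7), $\delta\le\epsilon(1+1200/\gamma)$.

*Conclusion.* In both models, a small $\epsilon_0(d,\gamma)$ gives $\delta\le\gamma/160$ on the interval. At each of its times, $\partial_s\alpha$ has a positive lower bound independent of $t$. By continuity the interval cannot have a finite endpoint.

If $\tau$ were bounded, then $\alpha$ would be bounded and $\Phi$ bounded below, forcing $\tau\to\infty$. So $\tau\to\infty$. It follows that $\alpha\to\infty$ uniformly in $t$, which makes the second moments diverge, and that $\Phi\to0$. Finally, $|F-c|\le3\Phi$. ∎

### 6.2 Training time of finite ReLU networks

The last result needs no Gaussian envelope and no limiting equation. Consider (1) with

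$$f(z,\theta)=u\,(w\cdot z)_+-\kappa a^2\Lambda z,\qquad\Lambda=\operatorname{diag}(1,2,\dots,2),\tag{8}$$

where $\theta=(u,w,a)$ and $\kappa\ge1$ is fixed. Step $j$ of stochastic gradient descent is $\Theta\leftarrow\Theta-\eta_jML\nabla\mathcal E_j$, where $\mathcal E_j$ is the loss on an arbitrary minibatch. Any value in $[0,1]$ may be used for the derivative of the ReLU at zero. Write $z=(z_1,z_\perp)$ and

$$\mathcal C=\{z:z_1>0,\ |z_\perp|\le z_1/4\},\quad\alpha_l=\frac\kappa M\sum_ma_{l,m}^2,\quad\mu_l=\frac1{2M}\sum_m\big(|u_{l,m}|^2+|w_{l,m}|^2\big).$$

**Theorem 10.** *Suppose that every sample satisfies $x\in\mathcal C\cup(-\mathcal C)$, $|x|\le1$, $|y|\le1$ and $x_1y<0$. Suppose that initially*

$$\bar\alpha\le\alpha_l\le2\bar\alpha,\qquad\mu_l\le\bar\alpha/6\qquad\text{for all }l,\tag{9}$$

*for some $\bar\alpha>0$, and that $0<\eta_j\le1/\kappa$. Then after $J$ steps the prediction has the wrong sign on every sample, as long as*

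$$e^{\bar\alpha/2}+600\,\kappa\sum_{j<J}\eta_j\le\exp\sqrt{\bar\alpha L/80}.\tag{10}$$

The proof is in Appendix D. If $\kappa=10d$ and all weights are independent $\mathcal N(0,\varsigma^2)$ variables, then (9) holds with $\bar\alpha=7.5\,d\varsigma^2$ and probability at least $1-3Le^{-c'M}$. This follows from chi-square tail bounds, with $c'>0$ absolute.

The theorem applies to the target $y=-x_1$. For $M\ge4$ the network represents this target exactly: take $a=0$ and let every layer rotate the first two coordinates by $\pi/L$.

## Appendix A. Well-Posedness, Continuity and Approximation

*Proof of Proposition 2.* Constants below are uniform for $s\le S$ and bounded data.

*Step 1: A priori bounds.* By the chain rule and (4),

$$-\frac{dE}{ds}=|\partial_s\vartheta|^2+\int_0^1\mathbb E|\partial_s\theta|^2\,dt.$$

Thus $E$ is nonincreasing, and the Cauchy–Schwarz inequality gives

$$|\vartheta(s)-\vartheta(0)|^2+\int_0^1\mathbb E|\theta-\theta^0|^2\,dt\le sE(0).$$

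Grönwall's inequality in $t$ yields $|z|\le C$, and then $|p|\le C$. Hence $|\partial_s\theta|\le C\langle\theta\rangle$, and $\langle\theta(t,s)\rangle\le C\langle\theta^0(t)\rangle$.

*Step 2: Stability.* Take two data sets whose corresponding inputs differ by at most $h$, and use the same $\theta^0$ for both. Denote the second solution by tildes, and put

$$e(s)=\sup_{i,t}\big(|z_i-\tilde z_i|+|p_i-\tilde p_i|\big).$$

Assumption 1 gives

$$|\partial_s(\theta-\tilde\theta)|\le C\langle\theta^0\rangle|\theta-\tilde\theta|+C\langle\theta^0\rangle^3e,$$

so $|\theta-\tilde\theta|\le C\exp(C\langle\theta^0\rangle)\int_0^se$. From

$$\nabla_\vartheta E=\mathbb E_\zeta\big[(F-y)\nabla_\vartheta g_\vartheta(z(1))+\partial_\vartheta\iota_\vartheta(x)^\top p(0)\big]$$

we likewise get $|\vartheta-\tilde\vartheta|\le C\int_0^s(e+h)$. Grönwall's inequality in $t$ and the exponential moments now give

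$$e(s)\le C\Big(h+|\vartheta-\tilde\vartheta|+\sup_t\mathbb E\big[\langle\theta^0\rangle^3|\theta-\tilde\theta|\big]\Big)\le Ch+C\int_0^se.$$

Therefore $e+|\vartheta-\tilde\vartheta|\le Ch$.

*Step 3: Conclusion.* Given bounded continuous curves $(z,p)$, indexed by the support of $\zeta$, solve (4) and recompute $(z,p)$ from the result. The estimates of Step 2 make this map a contraction near the initial curves on a short interval of training time. Its fixed point is the unique local solution, and Step 1 extends it globally.

Step 2 gives continuity in $\xi$. By Step 1, the field in (2) is locally Lipschitz in $z$, uniformly in $t$. So two trajectories that meet must coincide. ∎

*Proof of Proposition 3.* Let $V_\lambda(z)$ be jointly continuous, with $\lambda$ in a compact metric space, and fix a ball in $\mathbb R^D$. Approximate $V_{\lambda_j}$ by the field of a measure $\rho_j$ at the points of a fine finite net, and let $\chi_j$ be a partition of unity subordinate to small balls about these points. The field of $\sum_j\chi_j(\lambda)\rho_j$ then approximates $V_\lambda$ uniformly on the ball. It is continuous in $\lambda$ and locally Lipschitz in $z$, uniformly in $\lambda$.

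If the $V_\lambda$ are uniformly Lipschitz, Grönwall's inequality shows that their trajectories inside the ball are approximated too. It remains to find such fields that fit the data exactly.

(a) The function $g_\vartheta$ is onto, because it grows at unit speed along the complete field $\nabla g_\vartheta/|\nabla g_\vartheta|^2$. Its level sets are hypersurfaces. For $D\ge2$, the configurations of $N$ distinct points form a connected open set. So there are smooth paths $\gamma_i$, distinct at each time, from $\iota_\vartheta(x_i)$ to $g_\vartheta^{-1}(y_i)$. For $r$ below their minimal separation, take $\lambda=t$ and

$$V_t(z)=\sum_i\dot\gamma_i(t)\big(1-|z-\gamma_i(t)|/r\big)_+.$$

(b) For $r$ below the minimal separation of inputs in the compact family, take $\lambda=\xi$ and

$$V_\xi(z)=e_D\sum_iy_i\big(1-|(z_1,\dots,z_d)-x_i(\xi)|/r\big)_+.$$

Its flow carries $(x_i,0)$ to $(x_i,0)+y_ie_D$. ∎

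## Appendix B. Proof of Proposition 6

Cohomology has coefficients in $\mathbb Z/2$. We use three standard facts. For the first two, see Hatcher (2002, Sections 2.B and 3.2).

- **(T1)** If $D\le d$ and $\mathbb S^{d-1}\to\mathbb R^D\setminus\{0\}$ is continuous and odd, then $D=d$ and the map has odd degree.
- **(T2)** If open sets $O_1,\dots,O_K$ cover $X$ and the class $u_j$ vanishes on $O_j$, then $u_1\smile\dots\smile u_K=0$.
- **(T3)** For each $\lambda>0$, the space $\mathbb R^n$ is covered by $n+1$ sets, each a disjoint union of open sets of diameter less than $\lambda$. To see this, take the open stars in the barycentric subdivision of a fine triangulation, and group them by the dimension of the original simplex.

**Lemma 11.** *If $\nabla g$ is locally Lipschitz and $\inf|\nabla g|>0$, then $\Omega_g=\{(z,z'):g(z)>g(z')\}$ is contractible. In particular, $(z,z')\mapsto z-z'$ is null-homotopic as a map from $\Omega_g$ to $\mathbb R^D\setminus\{0\}$.*

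*Proof.* The bounded field $\nabla g/|\nabla g|^2$ has a complete flow $\phi_m$, and $g(\phi_m(z))=g(z)+m$. For $\lambda\in[0,1]$, send $(z,z')$ to $(\phi_m(\lambda z),\lambda z')$, where

$$m=\lambda\big(g(z)-g(z')\big)+1-\lambda+g(\lambda z')-g(\lambda z).$$

The values of $g$ at the new points differ by $\lambda(g(z)-g(z'))+1-\lambda>0$. This homotopy joins the identity to the constant $(\phi_1(0),0)$. ∎

*Proof of Proposition 6(a).* Let $m_j=F_j^+-F_j^-$, a continuous function on $X$. Split the indices into $n+1$ groups $I_0,\dots,I_n$ of equal size. Suppose the claim is false. Then at every $\xi$, every group contains an index with $m_j(\xi)>0$. By compactness there is an $\eta>0$ such that

$$\max_{j\in I_i}m_j(\xi)>\eta\qquad\text{for all }\xi\text{ and }i.\tag{11}$$

Let $u_j\in H^{d-1}(X)$ be the pullback of the generator of $H^{d-1}(\mathbb S^{d-1})$ under $\xi\mapsto\xi_j$. By the Künneth formula, $u_1\smile\dots\smile u_K\ne0$. We construct a cover that contradicts (T2).

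*Step 1: Freeze the outer layers locally.* Define odd maps on the sphere by

$$h_{j,\vartheta}(\omega)=\iota_\vartheta(o_j+\varrho_j\omega)-\iota_\vartheta(o_j-\varrho_j\omega).$$

On the compact set $\{m_j\ge\eta\}$, the trajectories of pair $j$ end at different points, so they start at different points. Hence there is an $\eta'>0$ with $|h_{j,\vartheta(\xi)}(\xi_j)|\ge\eta'$ on this set, for every $j$.

By uniform continuity, choose $\lambda>0$ so that any $\vartheta,\vartheta'\in\vartheta(X)$ at distance less than $\lambda$ satisfy

$$|h_{j,\vartheta}-h_{j,\vartheta'}|<\eta'\quad\text{for all }j,\qquad|g_\vartheta-g_{\vartheta'}|<\eta/2.$$

The first bound is on the sphere, and the second is on the compact set of all final states.

*Step 2: Show that $u_j$ vanishes locally where pair $j$ is correctly ordered.* Let $V\subset\mathbb R^n$ be open with diameter less than $\lambda$, and suppose that

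$$Y=\{\xi:m_j(\xi)>\eta,\ \vartheta(\xi)\in V\}$$

is nonempty. Fix $\vartheta'\in\vartheta(Y)$. The following maps from $Y$ to $\mathbb R^D\setminus\{0\}$ are homotopic:

$$h_{j,\vartheta'}(\xi_j)\ \simeq\ h_{j,\vartheta(\xi)}(\xi_j)\ \simeq\ z_j^+(1;\xi)-z_j^-(1;\xi)\ \simeq\ \text{constant}.$$

The first homotopy is linear and avoids zero by Step 1. The second runs through the depth $t$. The third comes from Lemma 11, since Step 1 places the pair of final states in $\Omega_{g_{\vartheta'}}$. In particular, $g_{\vartheta'}$ is nonconstant.

If $h_{j,\vartheta'}$ vanishes somewhere on the sphere, then $\xi_j$ omits that point on $Y$, so $u_j|_Y=0$. Otherwise (T1) shows that $h_{j,\vartheta'}$ induces an isomorphism on $H^{d-1}$, and the null-homotopy again gives $u_j|_Y=0$.

*Step 3: Cover $X$.* Take $V_0,\dots,V_n$ from (T3). For $j\in I_i$, put

$$O_j=\{\xi:m_j(\xi)>\eta,\ \vartheta(\xi)\in V_i\}.$$

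These open sets cover $X$ by (11). Each is a disjoint union of open sets of the kind treated in Step 2, so $u_j|_{O_j}=0$. This contradicts (T2). ∎

*Proof of Proposition 6(b).* Suppose $F_i(Q)>F_j(Q)$ for all $Q$. Running through the depth and applying Lemma 11 shows that

$$\pi:SO(d)\to\mathbb S^{d-1},\qquad\pi(Q)=\frac{Q(x_i-x_j)}{|x_i-x_j|},$$

is null-homotopic. Since $\pi$ is a fiber bundle, this homotopy lifts to a deformation of the identity of $SO(d)$ into one fiber. But the identity of a closed manifold has degree one modulo two, while a map that is not onto has degree zero. ∎

## Appendix C. Proof of Lemma 9

*Forward state.* We have $\frac{d}{dt}z_2=\alpha+v_2$. As long as $z_2\ge A-2$,

$$e^{-4-2|z|}\le e^{-2A},\tag{12}$$

and hence $z_2\ge A-1-\delta$. Since $\delta<1$, inequality (12) holds at all depths. Next, $\frac d{dt}[e^A(z_1-c)]=e^Av_1$, so

$$\big|e^{A(t)}(z_1(t)-c)-(x_1-c)\big|\le\delta.\tag{13}$$

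In particular $|F-c|\le3\Phi$, $|F-y|\le5$ and $|\psi(z)|\le3$.

*Adjoint state.* Write $p=(F-y)q$, where $q$ solves the adjoint equation with $q(1)=e_1$. Duhamel's formula gives

$$q(t)=\Phi e^{A(t)}e_1+\int_t^1\operatorname{diag}\big(e^{A(t)-A(t')},1,\dots,1\big)(\partial_zv)^\top q(t')\,dt'.$$

Let $\Gamma=\sup_t|q(t)|/(\Phi e^{A(t)})$. The diagonal matrix has norm at most one, so by (12) the integral has norm at most $\Gamma\Phi\delta$. Thus $\Gamma\le1+\Gamma\delta$, and $\Gamma\le2$. Together with (12), this proves the bound on $p$. It also gives $|q-\Phi e^Ae_1|\le2\delta\Phi$.

*The force $G$.* The last bound and (13) yield

$$|q\cdot\psi(z)+\Phi(x_1-c)|\le7\delta\Phi.$$

Therefore $G\le5(2+7\delta)\Phi\le11\Phi$. By (13), $F-y$ differs from $\Phi(x_1-c)-(y-c)$ by at most $\delta$. Using (6), we obtain

$$G/\Phi\ge\mathbb E_\zeta[(F-y)(x_1-c)]-35\delta\ge\gamma-37\delta\ge\gamma/2.\qquad∎$$

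## Appendix D. Proof of Theorem 10

*Step 1: An invariant cone.* Let $T=I-h\Lambda+hB$ with $0\le h\le\frac1{10}$ and $\|B\|\le\frac16$. If $z\in\mathcal C$ and $z_1=1$, then $|Bz|\le0.174$. Hence

$$1-1.174h\le(Tz)_1\le1-0.8h,\qquad|(Tz)_\perp|\le\tfrac14-0.326h\le\tfrac14(Tz)_1.\tag{14}$$

So $T$ preserves both $\mathcal C$ and $-\mathcal C$.

Suppose that

$$\mu_l\le\alpha_l/6,\qquad\alpha_l\le L/10\qquad\text{for all }l.\tag{15}$$

By homogeneity of the ReLU, for each sample we have $z_{l+1}=T_lz_l$ and $p_l=T_l^\top p_{l+1}$, where $T_l$ is the Jacobian of layer $l$ and $p_L=(F-y)e_1$. Both $T_l$ and $T_l^\top$ have the form above, with $h=\alpha_l/L$.

Thus $F$ has the sign of $x_1$, which is the wrong sign. The residual $F-y$ has that sign too, so all $z_l$ and $p_l$ lie in the same cone. Moreover,

$$|F|\le\exp(-0.8\min_l\alpha_l).\tag{16}$$

*Step 2: The decay term grows fastest.* The product $p_l\cdot z_l$ is independent of $l$ and equals $\chi:=(F-y)F>0$. Put $P=(p_{l+1})_1(z_l)_1$. The cone inequalities and (14) give

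$$0.825P\le\chi\le\tfrac{17}{16}P,\qquad\tfrac78P\le p_{l+1}\cdot\Lambda z_l\le\tfrac98P,\qquad|p_{l+1}||z_l|\le\tfrac{17}{16}P.$$

Consequently,

$$0.8\chi\le p_{l+1}\cdot\Lambda z_l\le1.6\chi,\qquad|p_{l+1}||z_l|\le1.3\chi.$$

Let a bar denote the average over the minibatch at step $j$, and put $\lambda_j=1.6\kappa\eta_j\bar\chi$. This step multiplies $a_{l,m}$ by

$$1+2\kappa\eta_j\,\overline{p_{l+1}\cdot\Lambda z_l}\in[1+\lambda_j,\,1+2\lambda_j].$$

It changes $u$ by at most $1.3\eta_j\bar\chi|w|$ and $w$ by at most $1.3\eta_j\bar\chi|u|$. So $|(u,w)|$ grows by a factor of at most $1+\lambda_j$, and $\mu_l/\alpha_l$ does not increase.

Define $R_0=\bar\alpha$ and $R_{j+1}=(1+\lambda_j)^2R_j$. Since $1+2\lambda\le(1+\lambda)^2$, after $j$ steps taken under (15) we have

$$R_j\le\alpha_l\le2R_j^2/\bar\alpha\qquad\text{for all }l.\tag{17}$$

*Step 3: This growth is slow.* By (16) and (17), $\lambda_j\le3.2\kappa\eta_je^{-0.8R_j}$. As $\kappa\eta_j\le1$, it follows that

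$$R_{j+1}-R_j\le17\kappa\eta_jR_je^{-0.8R_j}\le8.$$

The mean value theorem then gives

$$e^{R_{j+1}/2}-e^{R_j/2}\le\tfrac{17}2e^4\kappa\eta_jR_je^{-0.3R_j}\le600\kappa\eta_j.$$

Summing and using (10) yields $R_j\le\sqrt{\bar\alpha L/20}$. By (17), this implies $\alpha_l\le L/10$. Thus (15), which holds initially by (9) and (10), holds by induction for all $j\le J$. Step 1 completes the proof. ∎
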